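# Deterministic Undercomplete Decomposition of Symmetric Tensors in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of recovering linearly independent vectors $u_1,\dots,u_r\in\mathbb C^n$ from a perturbation of the tensor $T=\sum_k u_k^{\otimes3}$. Given an accuracy parameter $\varepsilon$ and a bound $B$ on the condition number, Koiran and Saha solve it by a randomized algorithm which tolerates inverse quasi-polynomial noise. Their algorithm performs $O(n^3)$ arithmetic operations when $B/\varepsilon=\mathrm{poly}(n)$. In the same model of computation we obtain an algorithm with the following features.

- It is **deterministic**, and it succeeds on every input within the noise bound.
- It performs $O(n^2r+(\log\log(4B/\varepsilon))^{O(1)})$ operations. In the range above, this is linear in the input size for $r=n$ and sublinear for $r=o(n)$.
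- It tolerates inverse polynomial noise, namely $\varepsilon/(nB)^{O(1)}$.

The random linear combinations of slices are replaced by sparse combinations. Each one is certified on a small part of the tensor before it is computed in full.

## 1 Introduction

### 1.1 Symmetric tensor decomposition

Following Koiran and Saha [KS24], we call $T\in(\mathbb C^n)^{\otimes3}$ *$r$-diagonalisable* if
$$T=\sum_{k=1}^r u_k\otimes u_k\otimes u_k$$
for linearly independent $u_1,\dots,u_r$. The tensor determines these vectors up to their order and to cube roots of unity [Har70]. Let $U$ be the $r\times n$ matrix with rows $u_k$. The *condition number* of $T$ is $\kappa(T)=\|U\|_F^2+\|U^\dagger\|_F^2$, where $U^\dagger$ is the pseudoinverse.

### 1.2 Approximate undercomplete tensor decomposition

An *$\varepsilon$-approximate decomposition* of $T$ is a list of linearly independent vectors $u'_1,\dots,u'_r$ such that, after reordering, $\|u'_k-\zeta_ku_k\|\le\varepsilon$ with $\zeta_k^3=1$. We wish to compute one from a tensor $T'$ close to $T$. The perturbation is adversarial and need not be symmetric.

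### 1.3 Results and Techniques

**Model of computation.** As in [KS24], arithmetic operations, comparisons of real numbers, square roots and cube roots are exact and have unit cost. Reading an entry of the input also has unit cost.

**Theorem 1.1.** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Let $T\in(\mathbb C^n)^{\otimes3}$ be $r$-diagonalisable, let $B\ge\kappa(T)$ and $0<\varepsilon\le1$, and suppose that*
$$\|T-T'\|_F\le\delta:=\frac{\varepsilon}{(nB)^C}.$$
*On input $(T',r,B,\varepsilon)$, the algorithm outputs an $\varepsilon$-approximate decomposition of $T$ in*
$$O\big(n^2r+(\log\log(4B/\varepsilon))^C\big)$$
*operations.*

The comparison with the main theorem of [KS24] is as follows. Here $T_{MM}(r)$ is the cost of multiplying $r\times r$ matrices.

| | [KS24] | Theorem 1.1 |
|---|---|---|
| Algorithm | randomized, may fail | deterministic |
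| Operations | $O(n^3+T_{MM}(r)\log^2(rB/\varepsilon))$ | $O(n^2r+(\log\log(4B/\varepsilon))^{O(1)})$ |
| Noise | $(nB)^{-O(1)}r^{-O(\log^4(rB/\varepsilon))}$ | $\varepsilon(nB)^{-O(1)}$ |

For $r=\Omega(n)$ the term $n^2r$ is optimal, even among randomized algorithms (Appendix A).

The algorithms of [KS24], and of [KS22] for $r=n$, are fast versions of Jennrich's algorithm [Har70, LRA93]. That algorithm was already known to tolerate inverse polynomial noise in randomized polynomial time [BCMV14]. Koiran and Skomra [KSk21] derandomized the decision problem for exact inputs, in polynomial time. Randomized algorithms that read only part of the tensor are known under additional hypotheses such as incoherence [KrS13] or orthogonality [SWZ16]. To our knowledge, no deterministic algorithm combining linear time with robustness to inverse polynomial or quasi-polynomial noise was known, even for $r=n$.

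Randomness is used in [KS24] both inside the matrix routines of [BGKS20] and to choose linear combinations of slices. For the matrix eigenproblem, Colbrook [Col26] recently gave a deterministic regularisation in cubic time up to logarithmic factors. The choice of combinations is a separate obstacle. A list of candidates fixed in advance must span $\mathbb C^n$, since otherwise all of them could annihilate some $u_k$. Yet computing a single dense combination already takes $\Theta(n^3)$ operations.

Theorem 1.1, like the theorem it improves, concerns exact arithmetic. We make no claim about floating point stability, which is the subject of [KS22] and of the negative result for fixed pencils in [BBV19]. The constant $C$ given by the proof is large, and fast matrix multiplication is needed.

#### 1.3.1 Outline of the Algorithm

Let $T_1,\dots,T_n$ be the slices of $T$. For $c\in\mathbb C^n$ we have
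$$T(c):=\sum_i c_iT_i=U^T\operatorname{diag}(Uc)\,U.\tag{1}$$
The algorithm has four stages.

1. Find $O(r^{0.6})$ vectors $c$ such that each coordinate of $Uc$ is far from zero for at least one of them.
2. Merge them into a single vector $c$ for which all coordinates of $Uc$ are far from zero.
3. Use $T(c)$ to turn the slices into nearly commuting $r\times r$ matrices. Split the components into groups of size $O(r^{0.4})$ by spectral projectors.
4. Separate the components within each group, and recover the $u_k$.

#### 1.3.2 The algorithm in more detail

Stages 1 and 3 proceed in rounds. A round searches through $O(q^2)$ explicit combinations of $q=\Theta(r^{0.4})$ slices, but examines only $q$ columns of each. We prove that some candidate passes the test. We also prove that every passing candidate makes progress on $\Omega(q)$ components. Only the chosen candidate is computed in full, at cost $O(n^2q)$. There are $O(r/q)$ rounds, which gives the bound $O(n^2r)$ with no logarithmic factor.

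Noise imposes a second constraint: we cannot lose a polynomial factor of accuracy in every round. The rounds of a procedure therefore share their thresholds, and their errors accumulate additively. Polynomial losses occur only a constant number of times.

Several tools are classical. The reduction to $r$ variables goes back to [Kay11], and splitting a commutative algebra by idempotents to [FR85]. We use spectral bisection as in [BGKS20], implemented through the Frobenius form in the spirit of [PC99]. The regularised Gram matrices of Section 4 resemble those used for online row sampling [CMP16]. The new ingredients are the two tests (Theorems 4.4 and 5.1) and the merging procedure (Lemma 4.5).

### 1.4 Organization of the paper

Section 2 fixes notation and states the results that we quote. Section 3 presents three subroutines. Stages 1 and 2 are treated in Section 4. Section 5 treats stages 3 and 4 and proves Theorem 1.1.

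## 2 Preliminaries

### 2.1 Norms and thresholds

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\sigma_j$ for the $j$-th largest singular value. Submatrices are denoted $X[I,J]$, and $X_I=X[:,I]$. The columns of $U$ are $a_1,\dots,a_n$, and $\circ$ is the entrywise product. A vector indexed by a subset is extended by zeros when necessary. Note that $\|T'(c)-T(c)\|_F\le\delta\|c\|$.

Put $\Lambda=nB\ge2$. We use the following notation.

- $x\lesssim y$ means $x\le\Lambda^{O(1)}y$, and $x\approx y$ means $x\lesssim y\lesssim x$. For Hermitian matrices we use the semidefinite order.
- $O_\Lambda(y)$ is a term of norm $\lesssim y$.
- Choosing $x\ll y$ means setting $x=\Lambda^{-e}y$ for a sufficiently large absolute constant $e$.

The algorithm uses a constant number of thresholds, each of the form $\Lambda^{-O(1)}$. They are fixed in order of use. After all of them we fix a compression accuracy $\xi$, then a working accuracy $\eta\ll\varepsilon$, and finally the constant $C$. In particular, $\delta\le\eta\le\xi$.

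Within a proof, hidden exponents do not depend on the thresholds introduced for that statement, or on later ones. The one exception is that a term $O_\Lambda(\eta)$ may depend on all thresholds. This is harmless because $\eta$ is fixed after them.

We use the standard inequalities for singular values of sums, products and submatrices, and the following fact.

**Lemma 2.1.** *A $d\times t$ matrix $X$ of rank $t$ has a $t\times t$ submatrix $X_0$ with $\sigma_{\min}(X_0)\ge\sigma_{\min}(X)/\sqrt{dt}$.*

*Proof.* Maximise $|\det X_0|$. By Cramer's rule, the entries of $XX_0^{-1}$ have modulus at most 1. ∎

### 2.2 Deterministic linear algebra

Fix $\omega=2.38$. We quote three deterministic results.

1. Matrices of order $d$ can be multiplied in $O(d^\omega)$ operations [CW90]. By the usual block recursions, the same bound holds for inversion and Cholesky factorisation.
2. The Frobenius form, with a similarity transformation, can be computed in $O(d^\omega\log^2(2d))$ operations [Sto01].
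3. The roots of a monic polynomial of degree $d$, all in the unit disc, can be approximated with multiplicity to within $2^{-p}$ in $d^{1.9}\log^{O(1)}(2dp)$ real operations and comparisons [Col26, Theorem 3.5]. See also [NR96].

Let $L=\log(2r)+\log\log(4\Lambda/\varepsilon)$, and let $\tilde O$ hide factors $L^{O(1)}$. For a matrix of order $d=O(r)$, each of the following tasks costs $\tilde O(d^\omega)$.

- *Evaluating a polynomial of degree at most $d$ at the matrix.* On the companion blocks of the Frobenius form this takes $O(d^2)$ operations.
- *Approximating the eigenvalues to within $(\eta/\Lambda)^{O(d^2)}$*, if the norm is $\lesssim1$.
- *Counting the positive eigenvalues exactly*, if the matrix is Hermitian. Descartes' rule of signs is exact for a polynomial with only real roots.

The last item lets us test whether $\sigma_j(X)>\nu$, given $X^*X$.

We call a cost *affordable* if it is $O(n^2r)+\tilde O(r^{2.99})$. Since $r^{2.99}L^e\le r^3+L^{300e}$, an affordable cost is within the bound of Theorem 1.1.

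## 3 Three Deterministic Subroutines

### 3.1 Column selection

The following is a variant of volume-based rank-revealing pivoting [GE96].

> **Algorithm 1: PIVOT$(X,\tau,t)$**
>
> **Input:** a $d\times p$ matrix $X$ with a known bound $\|X\|\le R$, where $R\ge2$; a threshold $0<\tau\le1$; an integer $t\ge1$.
>
> Start with $I=\emptyset$. While $|I|<t$ and some column is at distance greater than $\tau$ from the range of $X_I$:
> 1. Insert that column into $I$.
> 2. While some selected column is at distance less than $\tau^2/R$ from the span of the other selected columns, delete it.
>
> Output $I$.

**Lemma 3.1.** *Suppose that $R,t\lesssim1$. PIVOT takes $O(dpt)$ operations, and:*

*(a) if $I\ne\emptyset$, then $X_I$ has full column rank and $\sigma_{\min}(X_I)\gtrsim\tau^2$;*

*(b) if $|I|<t$, every column of $X$ is within $\tau$ of some $X_Ic$ with $\|c\|\lesssim\tau^{-2}$;*

*(c) if $\sigma_t(X)>\tau\sqrt p$, then $|I|=t$.*

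*Proof.* After $i$ insertions and $e$ deletions, the volume $\det(X_I^*X_I)^{1/2}$ is at least $\tau^i(R/\tau^2)^e$ and at most $R^{i-e}$. Hence $(R/\tau)^e\le(R/\tau)^{i-e}$. Thus $e\le i-e\le t$, and there are at most $3t$ steps.

We maintain $X_I^\dagger$ and $X-X_IX_I^\dagger X$ by rank-one updates, at cost $O(dp)$ per step. The distances in step 2 are the reciprocals of the row norms of $X_I^\dagger$. On termination we therefore have $\|X_I^\dagger\|\le\sqrt t\,R/\tau^2$, which gives (a) and (b). If $|I|<t$, then $X$ is within $\tau\sqrt p$ of a matrix of rank less than $t$. This gives (c). ∎

When $\sigma_t(X)\gtrsim1$ and $p,\|X\|\lesssim1$, *selecting $t$ columns of $X$* means running PIVOT with $\tau\ll1$. The result satisfies $|I|=t$ and $\sigma_{\min}(X_I)\gtrsim1$.

### 3.2 Test vectors

The next construction combines bounded independence with expander walks, as do the explicit nets of Rabani and Shpilka [RS10].

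**Lemma 3.2.** *There is an absolute constant $C_0\ge1$ such that, for $d,m\ge2$, one can construct a list $H(d,m)$ of $O(d^2m^{C_0})$ vectors in the unit ball of $\mathbb R^d$ with the following property. For all $y\in\mathbb C^d$ and $z\in\mathbb C$, at most a fraction $1/m$ of its members $h$ satisfy*
$$|h^Ty+z|<\|y\|/(dm)^{C_0}.$$
*The construction takes time quasi-linear in the total length of the list.*

*Proof.* We may assume $\|y\|=1$. Let $2^j$ be the least power of two greater than $d$. The BCH construction gives a 4-wise independent uniform sample space of $4^j\le4d^2$ vectors $v\in\{\pm1\}^d$ [ABI86]. On this space, $\mathbb E|v^Ty|^2=1$ and $\mathbb E|v^Ty|^4\le3$. Call $v$ *good* if $1/2\le|v^Ty|\le4$. By the Paley–Zygmund and Markov inequalities, the fraction of good vectors is at least $3/16-1/16=1/8$.

Identify the sample space with the vertices of the explicit 8-regular expander on $(\mathbb Z/2^j\mathbb Z)^2$ [GG81]. Let $v_1,\dots,v_\ell$ be a random walk with uniform start. By the expander Chernoff bound [Gil98], at least $\ell/16$ of its vertices are good, except with probability $O(e^{-\Omega(\ell)})$. For independent uniform bits $b_i$, put
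$$h_0=\sum_{i=1}^{\ell}b_i\,20^i\,v_i.$$

Fix such a walk, and fix the bits at the positions that are not good. Consider two choices of the remaining bits whose last difference is at position $i$. They give values of $h_0^Ty$ at distance at least $20^i(1/2-4/19)>2$. So at most one choice satisfies $|h_0^Ty+z|<1$.

For every $z$, this event therefore has probability at most $O(e^{-\Omega(\ell)})+2^{-\ell/16}$. This is at most $1/m$ for some $\ell=O(\log m)$. Let $H(d,m)$ list the vectors $h_0/(20^{\ell+1}\sqrt d)$ over all walks and all bits. There are at most $4d^2\,16^\ell$ of them. ∎

### 3.3 Splitting a projector

In this subsection, $A$ is an unknown matrix of order $d\le r$ with $\|A\|,\|A^{-1}\|\lesssim1$. For $x\in\mathbb C^d$ and $\beta\subseteq[d]$ we write
$$\langle x\rangle=A^{-1}\operatorname{diag}(x)A,\qquad P_\beta=\langle\mathbf 1_\beta\rangle,\qquad\|X\|_A=\|AXA^{-1}\|.$$

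> **Algorithm 2: CUT$(N,P,s,\chi)$**
>
> **Input:** $N=\langle x\rangle+O_\Lambda(\eta)$ with $\|x\|\lesssim1$; $P=P_\beta+O_\Lambda(\eta)$; an integer $s\ge1$; a threshold $\chi\le1$ with $\chi\gtrsim1$.
>
> 1. Compute approximations $z_j$ to the eigenvalues of $N$, with accuracy $(\eta/\Lambda)^{ed^2}$ for a large constant $e$.
> 2. Call a vertical line *admissible* if it bisects a gap of length at least $\chi/(2d)$ between consecutive numbers $\operatorname{Re}z_j$. For such a line, let $p_-$ and $p_+$ be the monic polynomials whose roots are the $z_j$ on its left and on its right. Define
> $$\Pi=p_+(N)\big(p_-(N)+p_+(N)\big)^{-1}.$$
> The *count* of the line is the integer nearest to $\operatorname{Re}\operatorname{Tr}(P\Pi)$.
> 3. By binary search, find the leftmost admissible line of count at least $s$. If it exists and its count is at most $|\beta|-s$, output $\Pi$. (The integer $|\beta|$ is read from $\operatorname{Tr}P$.)
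> 4. Otherwise repeat these steps with $\sqrt{-1}\,N$. If this also gives no output, report failure.

**Lemma 3.3.** *CUT takes $\tilde O(d^\omega)$ operations. Any output satisfies $\Pi=P_\alpha+O_\Lambda(\eta)$ for a set $\alpha$ with $|\beta\cap\alpha|\ge s$ and $|\beta\setminus\alpha|\ge s$. This error bound does not depend on $P$. Moreover, CUT does not fail if some vertical or horizontal open strip of width $\chi$ has at least $s$ of the points $(x_k)_{k\in\beta}$ on each side.*

*Proof.* By the Bauer–Fike theorem and continuity, the eigenvalues of $N$ can be matched with the $x_k$ to within $O_\Lambda(\eta)$. An admissible line is thus at distance at least $\Delta=\chi/(5d)$ from both sets, and matched points lie on the same side of it.

Let $\alpha$ index the $x_k$ on its left, and let $\Pi_0$ be the corresponding spectral projector of $N$. Integrate the resolvents of $N$ and $\langle x\rangle$ around a rectangle of perimeter $\lesssim1$ which has one side on the line, encloses the points on the left, and stays at distance at least $\Delta$ from them. On this contour $\|(z-\langle x\rangle)^{-1}\|_A\le1/\Delta$. The resolvent identity gives $\Pi_0=P_\alpha+O_\Lambda(\eta)$.

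Suppose first that the $z_j$ are the exact eigenvalues. Then $p_-(N)$ vanishes on the range of $\Pi_0$ and $p_+(N)$ vanishes on its kernel, so $\Pi=\Pi_0$. In this case $p_-(N)+p_+(N)$ has norm at most $\Lambda^{O(d)}$ and eigenvalues of modulus at least $\Delta^d$. Its inverse therefore has norm at most $\Lambda^{O(d^2)}$. Moving the roots by $\theta\le1$ changes $p_\pm(N)$ by at most $\Lambda^{O(d)}\theta$. The accuracy in step 1 thus ensures $\|\Pi-\Pi_0\|\le\eta$.

It follows that the count equals $|\beta\cap\alpha|$, which is monotone in the position of the line. So only $O(\log(2d))$ matrices $\Pi$ are computed.

Finally, a vertical strip as in the statement contains an open substrip of width $\chi/d$ with no point $x_k$. This yields an admissible line with count in $[s,|\beta|-s]$. Step 4 handles horizontal strips. ∎

To *split* $P$ is to replace it by $P\Pi$ and $P(\mathrm{Id}-\Pi)$.

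**Lemma 3.4.** *Every matrix obtained from the identity by successive splits equals $P_\beta+O_\Lambda(\eta)$ for the corresponding set $\beta$, uniformly in the number of splits.*

*Proof.* The matrix is a product of at most $d$ factors. In the submultiplicative norm $\|\cdot\|_A$, each factor is within some $\eta'\lesssim\eta$ of a projector $P_\alpha$, and $\|P_\alpha\|_A\le1$. The error is at most $(1+\eta')^d-1\le2d\eta'$. ∎

## 4 Finding a Well-Conditioned Combination of Slices

For a finite family $\mathcal F$ of vectors in $\mathbb C^n$, put
$$\rho_k(\mathcal F)=\Big(\sum_{c\in\mathcal F}|(Uc)_k|^2\Big)^{1/2}.$$
We identify a set $J\subseteq[n]$ with the family $(e_j)_{j\in J}$. A family in the unit ball is *covering* if $\rho_k\gtrsim1$ for all $k$. Our goal in this section is a covering family with one member.

**Theorem 4.1.** *At affordable cost, one can compute a vector $c$ with at most $r$ nonzero entries such that $\|c\|\le1$ and $|(Uc)_k|\gtrsim1$ for all $k\in[r]$.*

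From now on,
$$s=\lceil r^{0.4}\rceil,\qquad q=8s,\qquad b=\lceil r^{0.5}\rceil.$$

### 4.1 Compression and Gram matrices

We first explain how to work with $2r$ rows instead of $n$. Throughout Section 4 we maintain a matrix $W$ with orthonormal columns, initially empty. Let $X$ be an $n\times p$ matrix, with $p=O(n)$, whose columns are columns of matrices $T'(c)$ with $\|c\|\le1$.

To *compress* $X$, compute $X-WW^*X$. While this residual has a column of norm greater than $\xi$, normalise that column, append it to $W$, and update the residual. The result is
$$\widehat X=WW^*X=X+O_\Lambda(\xi),$$
and it is stored as $W^*X$.

**Lemma 4.2.** *The matrix $W$ always has fewer than $2r$ columns. A compression costs $O(n\max(p,r)\,r^{\omega-2})$, apart from updates whose total cost over all compressions is $O(n^2r)$.*

*Proof.* Any $2r$ input columns that triggered updates would have volume greater than $\xi^{2r}$. These columns have norm at most some $R\lesssim1$, and they lie within $\delta$ of the $r$-dimensional span of the $u_k$. Their volume is therefore at most $(\sqrt{2r}R)^r(\sqrt{2r}\,\delta)^r$. This is a contradiction when $C$ is large enough. Each update costs $O(n^2)$, and the remaining products are computed in blocks of order $r$. ∎

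All compressed matrices have their columns in the range of $W$. We analyse them in $\mathbb C^n$, but compute with their coordinates, padded with zeros to $2r$ rows.

Complete $U^T$ to a square matrix $V$ by appending an orthonormal basis of the orthogonal complement of its range. Then $\|V\|,\|V^{-1}\|\le\sqrt B$.

**Lemma 4.3.** *Let $0<\lambda\le1$. Let $\mathcal F$ consist of $\lesssim1$ vectors of norm $\lesssim1$, and suppose that $\|M_c-T(c)\|\le\lambda$ for $c\in\mathcal F$. Put $G(\mathcal F)=\lambda^2\mathrm{Id}+\sum_{c\in\mathcal F}M_cM_c^*$. Then*
$$G(\mathcal F)\approx V\operatorname{diag}(\lambda^2+\rho_1^2,\dots,\lambda^2+\rho_r^2,\lambda^2,\dots,\lambda^2)\,V^*,$$
*where $\rho_k=\rho_k(\mathcal F)$ and the hidden exponents do not depend on $\lambda$.*

*Proof.* Let $v\in\mathbb C^n$ and $y=V^*v$, so that $\|y\|\approx\|v\|$. By (1),
$$\|T(c)^*v\|^2\approx\sum_{k\le r}|(Uc)_k|^2|y_k|^2.$$
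Moreover, $\|M_c^*v\|$ and $\|T(c)^*v\|$ differ by at most $\lambda\|v\|$. Hence
$$v^*G(\mathcal F)v\approx\lambda^2\|v\|^2+\sum_c\|T(c)^*v\|^2\approx\lambda^2\|y\|^2+\sum_{k\le r}\rho_k^2|y_k|^2.\qquad∎$$

Let $E$ satisfy $E^*E=\lambda^2G(\mathcal F)^{-1}$. Then $\|E\|\le1$, and inverting the estimate of the lemma gives
$$\|EU^Tz\|\approx\|Dz\|\ \text{ for } z\in\mathbb C^r,\qquad D=\operatorname{diag}(D_k),\quad D_k=\frac{\lambda}{\sqrt{\lambda^2+\rho_k^2}}.\tag{2}$$
Thus $E$ suppresses the components that $\mathcal F$ already covers, although none of them has been computed.

### 4.2 Thinning a set of slices

> **Algorithm 3: THIN$(J,\mu)$**
>
> **Input:** $J\subseteq[n]$ with $|J|\le r$, and a threshold $\mu\le1$.
>
> Choose $\tau\ll\mu^2$, $\nu\ll\tau^4$ and $\lambda\ll\nu^2$. Set $J'=\mathcal F=\emptyset$. Partition $J$ into $\lceil|J|/b\rceil$ blocks of size at most $b$. For each block $K$, compress the concatenation of the matrices $T'_i[:,K]$, $i\in K$. Then repeat the following round.
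>
> 1. Compute $E$ for the current $\mathcal F$, and $X_i=E\,\widehat{T'_i[:,K]}$ for $i\in K$. Write $X(c)=\sum_{i\in K}c_iX_i$.
> 2. Let $I\subseteq K$ be the output of PIVOT, with parameters $\tau$ and $q$, on the matrix with columns $\operatorname{vec}(X_i)$.
> 3. If $|I|<q$, add $I$ to $J'$ and go to the next block.
> 4. Otherwise find $h\in H(q,4)$, indexed by $I$, such that $\sigma_s(X(h)[:,I])>\nu$. Add $h$ to $\mathcal F$, with $M_h=\widehat{T'(h)}$.
>
> Output $J'$ and $\mathcal F$.

**Theorem 4.4.** *THIN has affordable cost. Its output satisfies $|\mathcal F|\le r/s$ and $|J'|\le q\lceil|J|/b\rceil$. For every $k$ with $\rho_k(J)\ge\mu$, we have $\rho_k(J'\cup\mathcal F)\ge\lambda$.*

*Proof.* For $c$ supported on $K$, equation (1) gives
$$X(c)=EU^T\operatorname{diag}(Uc)\,U_K+O_\Lambda(\xi\|c\|).\tag{3}$$

**Some candidate passes.** Suppose that $|I|=q$. For a unit vector $c$ supported on $I$, Lemma 3.1(a), (2) and (3) give
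$$\tau^2\lesssim\|X(c)\|_F\lesssim\|DUc\|+\xi.$$
Hence $DU_I$ has rank $q$ and $\sigma_{\min}(DU_I)\gtrsim\tau^2$. By Lemma 2.1, there is a set $\mathcal R$ of $q$ rows with $\sigma_{\min}((DU)[\mathcal R,I])\gtrsim\tau^2$.

Since $D_k\le1$, each row of $U[\mathcal R,I]$ has norm $\gtrsim\tau^2$. By Lemma 3.2 and averaging, some $h$ satisfies $|(Uh)_k|\gtrsim\tau^2$ for at least $s$ indices $k\in\mathcal R$. These rows show that $\sigma_s(D\operatorname{diag}(Uh)U_I)\gtrsim\tau^4$. By (2) and (3), this $h$ passes the test.

**Every passing candidate makes progress.** If $h$ passes, then
$$\nu\lesssim\sigma_s(D\operatorname{diag}(Uh))+\xi.$$
So at least $s$ indices satisfy $D_k|(Uh)_k|\gtrsim\nu$. For each of them, both $D_k\gtrsim\nu$ and $|(Uh)_k|\gtrsim\nu$. Once $h$ has been added, the second inequality gives $D_k\lesssim\lambda/\nu$. The weights never increase and $\lambda\ll\nu^2$, so no index is counted in two rounds. Therefore $|\mathcal F|\le r/s$.

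**No component is lost.** Suppose that $\rho_k(J'\cup\mathcal F)<\lambda$ at the end. Then $D_k\ge1/\sqrt2$ throughout. Fix a block $K$, consider its last round, and let $i\in K$. By Lemma 3.1(b), there is a vector $c=e_i-c'$, with $c'$ supported on $I$, such that
$$\|c'\|\lesssim\tau^{-2},\qquad\|X(c)\|_F\le\tau.$$

We now use the symmetry of $T$. By (3), the column of $X(c)$ with the same index $i$ is $EU^T((Uc)\circ a_i)+O_\Lambda(\xi\tau^{-2})$. Thus (2) yields
$$|(Uc)_k\,U_{ki}|\lesssim\tau+\xi\tau^{-2}.$$
Since $I\subseteq J'$, we also have $(Uc)_k=U_{ki}+O_\Lambda(\lambda\tau^{-2})$. It follows that $|U_{ki}|^2\lesssim\tau+\lambda\tau^{-2}\le2\tau$. Summing over $i\in J$ gives $\rho_k(J)^2\lesssim\tau$, and so $\rho_k(J)<\mu$.

**Complexity analysis.** There are at most $r/s+\lceil r/b\rceil=O(r^{0.6})$ rounds. The costs in one round are as follows.

1. Compressing the $b^2=O(r)$ columns of a block, and computing $E$ and the $X_i$, costs $O(nr^{\omega-1})$.
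2. PIVOT costs $O(rb\cdot b\cdot q)=O(r^{2.4})$.
3. All the matrices $X(h)[:,I]$ come from one product of an $O(q^2)\times q$ matrix by a $q\times2rq$ matrix. This product and all their Gram matrices cost $O(rq^{1+\omega})=O(r^{2.36})$. The tests cost $\tilde O(q^{2+\omega})=\tilde O(r^{1.76})$.
4. Computing $T'(h)$, compressing it and updating $G(\mathcal F)$ costs $O(n^2q+n^2r^{\omega-2})=O(n^2r^{0.4})$.

The total is affordable. ∎

### 4.3 Merging combinations

Put $\gamma=0.01/(C_0+2)$ and $m=\max(2,\lceil r^\gamma\rceil)$. Consider a family $\mathcal G=(c_1,\dots,c_m)$ in the unit ball, with compressed matrices $M_{c_l}=T(c_l)+O_\Lambda(\xi)$, and a threshold $\lambda$. For $c=\sum_ly_lc_l$ with $\|y\|\le1$, we use $M_c=\sum_ly_lM_{c_l}$ and define
$$t_k(c)=\left(\frac{\lambda^2+|(Uc)_k|^2}{\lambda^2+\rho_k(\mathcal G)^2}\right)^{1/2},\qquad \operatorname{bad}(c,\theta)=\#\{k\le r: t_k(c)<\theta\}.$$

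We cannot compute $\operatorname{bad}(c,\theta)$. We can, however, compute the number $\pi(c,\theta)$ of positive eigenvalues of $\theta^2G(\mathcal G)-G(\{c\})$. Let $\Gamma=\Lambda^{O(1)}$ bound the factors in Lemma 4.3. Sylvester's law of inertia gives
$$\operatorname{bad}(c,\theta/\Gamma)\le\pi(c,\theta)\le\operatorname{bad}(c,\Gamma\theta)\qquad\text{whenever }\Gamma\theta\le1.\tag{4}$$

> **Algorithm 4: MERGE$(\mathcal G,\lambda)$**
>
> Start with $c=0$ and $\theta=1/2$. Repeat $\lceil1/\gamma\rceil+1$ times:
> 1. Set $\theta'=\theta/(2m^{2C_0})$.
> 2. Among the vectors $c'=c+\frac\theta2\sum_lh_lc_l$ with $h\in H(m,m)$, choose one minimising $\pi(c',\theta'/\Gamma)$.
> 3. Replace $c$ by $c'$ and $\theta$ by $\theta'/\Gamma^2$.
>
> Output $c/\sqrt m$ and $M_c/\sqrt m$.

**Lemma 4.5.** *Let $\lambda\ll\mu$. The output vector $\bar c$ lies in the unit ball, and $|(U\bar c)_k|\gtrsim\mu$ whenever $\rho_k(\mathcal G)\ge\mu$. The error in its matrix is at most the largest error in the $M_{c_l}$.*

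*Proof.* The successive values of $\theta$ sum to at most 1. Hence all coefficient vectors $y$ have norm at most 1. The claims about the norm and the error follow by Cauchy–Schwarz.

We show that each iteration divides $\operatorname{bad}(c,\theta)$ by at least $m$. Every candidate satisfies $|(Uc')_k-(Uc)_k|\le\theta\rho_k(\mathcal G)/2$. So if $t_k(c)\ge\theta$, then $t_k(c')\ge\theta/2\ge\theta'$.

For any other $k$, apply Lemma 3.2 to the vector $((Uc_l)_k)_l$ with $z=2(Uc)_k/\theta$. All but a fraction $1/m$ of the candidates satisfy $|(Uc')_k|\ge\theta'\rho_k(\mathcal G)$, and hence $t_k(c')\ge\theta'$.

By averaging, some candidate has $\operatorname{bad}(c',\theta')\le\operatorname{bad}(c,\theta)/m$. By (4), the chosen candidate has $\operatorname{bad}(c',\theta'/\Gamma^2)\le\operatorname{bad}(c,\theta)/m$.

Since $m^{\lceil1/\gamma\rceil+1}>r$, no bad index remains at the end. The final $\theta$ is $\gtrsim1$, independently of $\lambda$. Thus $\lambda^2+|(Uc)_k|^2\gtrsim\rho_k(\mathcal G)^2$ for all $k$, which proves the lemma. ∎

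### 4.4 Finishing the proof of Theorem 4.1

**An initial covering set.** Let $Y$ be the $n\times n$ matrix whose $i$-th column is
$$T'_i[:,i]=U^T(a_i\circ a_i)+O_\Lambda(\delta).$$
Choose $\tau\ll1$ and compute $J=\mathrm{PIVOT}(Y,\tau,r+1)$, in $O(n^2r)$ operations. Since $Y$ is within $\delta$ of a matrix of rank at most $r$, Lemma 3.1(a) forces $|J|\le r$. Part (b) then gives, for every $i$,
$$a_i\circ a_i=\sum_{j\in J}y_j\,a_j\circ a_j+O_\Lambda(\tau+\delta\tau^{-2}),\qquad\|y\|\lesssim\tau^{-2}.$$
For each $k$ we have $\|u_k\|^2\ge1/B$, so $|U_{ki}|^2\ge1/\Lambda$ for some $i$. Taking the $k$-th coordinate for this $i$ shows that $\rho_k(J)^2\gtrsim\tau^2$. Hence $J$ is covering.

**Thinning.** Apply THIN four times, each time to the set $J'$ left by the previous call, and keep all the families $\mathcal F$ produced. If the current set together with the kept families has $\rho_k\ge2\mu$ for all $k$, we make the next call with parameter $\mu$. For each $k$, either the kept families or the current set then has $\rho_k\ge\mu$. By Theorem 4.4, the union remains covering.

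A call reduces the size of the set from $p$ to $O(pr^{-0.1}+r^{0.4})$. After four calls we have a covering family of size $O(r^{0.6})$. Compressing the slices indexed by the last set costs $O(n^2r^{0.98})$. Every member of the family now has a compressed matrix.

**Merging.** Divide the family into groups of size $m$, padding with zero vectors. There is a known $\mu\gtrsim1$ such that, for each $k$, some group has $\rho_k\ge\mu$. Apply MERGE to every group, with one common $\lambda\ll\mu$. By Lemma 4.5, the outputs form a covering family.

After a constant number of such passes, one vector remains. It is supported on the initial set $J$.

Altogether we examine $O(r^{0.6}m^{1+C_0})=O(r^{0.61})$ candidates. Each costs $O(mnr+nr^{\omega-1})+\tilde O(r^\omega)$. The total is $O(nr^{1.99})+\tilde O(r^{2.99})$, which is affordable. ∎

## 5 Undercomplete Tensor Decomposition

### 5.1 Reduction to the complete case

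Let $c$ be given by Theorem 4.1, and put $g=Uc$. Compute $M=T'(c)$ directly from the input, in $O(n^2r)$ operations. No compressed matrix is used from here on, so $\xi$ does not enter the final error.

By (1), $\sigma_r(M)\gtrsim1$. Select $r$ columns $J$ of $M$, and renumber the coordinates so that $J=[r]$. Since $M_J=U^T\operatorname{diag}(g)U_J+O_\Lambda(\delta)$, the square matrix $A=U_J$ satisfies $\|A\|,\|A^{-1}\|\lesssim1$. We use the notation of Section 3.3 for this $A$.

Put
$$S_i=T'_i[J,J],\qquad M_0=M[J,J],\qquad F=\operatorname{diag}(g)^{-1}A.$$
Up to errors $O_\Lambda(\delta)$, we have $S_i=A^T\operatorname{diag}(a_i)A$ and $M_0=A^T\operatorname{diag}(g)A$. So for $h\in\mathbb C^r$ with $\|h\|\le1$,
$$N(h):=M_0^{-1}\sum_ih_iS_i=\langle Fh\rangle+O_\Lambda(\eta).\tag{5}$$

### 5.2 Splitting into small groups

We want a sparse $h$ for which the numbers $(Fh)_k$, $k\in\beta$, do not cluster around a single point. The test below certifies this from $q$ columns of $N(h)$.

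> **Algorithm 5: GROUPS**
>
> Choose $\nu\ll1$ and $\chi\ll\nu^2$. Start with the single part $[r]$, represented by $P=\mathrm{Id}$. While some part $\beta$, represented by $P$, has size at least $q$:
>
> 1. Select $q$ columns $I$ of $P$, and put $Y=P[:,I]$.
> 2. For each $h\in H(q,4)$, indexed by $I$, compute $X(h)=P\,N(h)[:,I]$. Approximate the eigenvalues of $Y^\dagger X(h)$ to within $\eta$.
> 3. Find $h$ such that $\sigma_{4s}(X(h)-zY)>\nu$ for each of its $q$ approximate eigenvalues $z$.
> 4. Compute $N(h)$, and split $P$ using $\mathrm{CUT}(N(h),P,s,\chi)$.
>
> Output the matrices representing the parts.

**Theorem 5.1.** *GROUPS has affordable cost. It outputs matrices $P_\beta+O_\Lambda(\eta)$, where $\beta$ ranges over a partition of $[r]$ into $O(r^{0.6})$ parts of size less than $q$.*

*Proof.* Consider a round. By Lemma 3.4, $P=P_\beta+O_\Lambda(\eta)$. An idempotent of rank at least $q$ has $\sigma_q\ge1$, so step 1 is possible. Since
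$$Y=A^{-1}\operatorname{diag}(\mathbf 1_\beta)A_I+O_\Lambda(\eta),\tag{6}$$
the bound $\sigma_{\min}(Y)\gtrsim1$ gives $\sigma_{\min}(A[\beta,I])\gtrsim1$. Write $x=Fh$. For $|z|\lesssim1$, equations (5) and (6) give
$$X(h)-zY=A^{-1}\operatorname{diag}\big(\mathbf 1_\beta\circ(x-z\mathbf 1)\big)A_I+O_\Lambda(\eta).\tag{7}$$
All the numbers $z$ tested in step 3 satisfy $|z|\lesssim1$.

**Some candidate passes.** By Lemma 2.1, there is $\mathcal R\subseteq\beta$ of size $q$ with $\sigma_{\min}(A[\mathcal R,I])\gtrsim1$. The same bound holds for $F[\mathcal R,I]$. Hence any two rows of $F[\mathcal R,I]$ are at distance $\gtrsim1$.

Apply Lemma 3.2 to the differences of these rows. We obtain $\chi_0\gtrsim1$ and a candidate $h$ for which $|x_k-x_l|<2\chi_0$ holds for at most $\frac14\binom q2$ pairs in $\mathcal R$. Since $\binom{q/2+1}2>\frac14\binom q2$, an open disc of radius $\chi_0$ contains at most $q/2$ of the points $(x_k)_{k\in\mathcal R}$.

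For every $z$, there are thus at least $q/2=4s$ indices $k\in\mathcal R$ with $|x_k-z|\ge\chi_0$. By (7), $\sigma_{4s}(X(h)-zY)\gtrsim1$ for all tested $z$. So $h$ passes.

**Every passing candidate is spread out.** We claim that if $h$ passes, every closed disc of radius $\chi$ misses at least $4s$ of the points $(x_k)_{k\in\beta}$.

Suppose that the disc with centre $z_0$ misses fewer. It then contains one of the points, so $|z_0|\lesssim1$. By (7),
$$\sigma_{4s}(X(h)-z_0Y)\lesssim\chi.$$
Consider the $q\times q$ matrix
$$Y^\dagger X(h)-z_0\mathrm{Id}=Y^\dagger(X(h)-z_0Y).$$
At least $q/2$ of its singular values are $\lesssim\chi$, and all are $\lesssim1$. Its determinant therefore has modulus at most $\Lambda^{O(q)}\chi^{q/2}$.

It follows that some eigenvalue of $Y^\dagger X(h)$, and hence some tested $z$, satisfies $|z-z_0|\lesssim\sqrt\chi$. For this $z$ we get $\sigma_{4s}(X(h)-zY)\lesssim\sqrt\chi$. Since $\chi\ll\nu^2$, this contradicts the test and proves the claim.

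**CUT succeeds.** Among the points $(x_k)_{k\in\beta}$, take the $s$-th smallest and $s$-th largest real parts, and likewise for the imaginary parts. The closed rectangle they bound misses at most $4(s-1)$ points. By the claim, it is not contained in a disc of radius $\chi$. One of its sides is therefore longer than $\chi$. This provides the strip required by Lemma 3.3.

**Complexity analysis.** Every split produces two parts of size at least $s$. There are therefore at most $r/s$ rounds. The costs in one round are as follows.

1. Selecting $I$ costs $O(r^2q)$.
2. The matrices $PM_0^{-1}S_i[:,I]$, $i\in I$, have $q^2=O(r)$ columns in total, and cost $O(r^\omega)$.
3. As in Theorem 4.4, all the $X(h)$ and all the Gram matrices of $[X(h)\ \ Y]$ cost $O(rq^{1+\omega})=O(r^{2.36})$.
4. From these Gram matrices, the eigenvalues and the $O(q^3)$ tests cost $\tilde O(q^{3+\omega})=\tilde O(r^{2.16})$.
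5. Step 4 costs $O(r^2q)+\tilde O(r^\omega)$.

The total is $O(r^3)+\tilde O(r^{2.98})$. ∎

### 5.3 The deterministic linear time algorithm

> **Algorithm 6: Undercomplete decomposition**
>
> **Input:** $T'$, $r$, $B$ and $\varepsilon$.
>
> Compute $c$, $M$ and $J$ as in Section 5.1, and run GROUPS. Choose $\chi'\ll1$. For each part $\beta$, of size $d$ and represented by $P$:
>
> 1. Select $d$ columns $I$ of $P$, and put $Y=P[:,I]$.
> 2. Compute the $d\times d$ matrices $N_i=(M_0[I,:]\,Y)^{-1}S_i[I,:]\,Y$ for $i\in I$.
> 3. Start from the identity of order $d$. While some matrix $Q$ represents a part with at least two elements, try $\mathrm{CUT}(N_i,Q,1,\chi')$ for each $i\in I$, and split $Q$ at the first success.
> 4. For each of the $d$ resulting matrices, take a column $y$ of largest norm. Compute $w=Yy$ and $v=M_Jw$, and output
> $$u'=\frac{v}{\big((w^Tv[J])\,(c^Tv)\big)^{1/3}}.$$

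*Proof of Theorem 1.1.*

**Error analysis.** Fix a part $\beta$ and put $A'=A[\beta,I]$. By (6), $\sigma_{\min}(A')\gtrsim1$. Equation (6) also gives
$$S_i[I,:]\,Y=A'^T\operatorname{diag}(a_i[\beta])A'+O_\Lambda(\eta),$$
$$M_0[I,:]\,Y=A'^T\operatorname{diag}(g[\beta])A'+O_\Lambda(\eta).$$
Hence
$$N_i=A'^{-1}\operatorname{diag}(F[\beta,i])A'+O_\Lambda(\eta),$$
and Section 3.3 applies with $A'$ in place of $A$.

Any two rows of $F[\beta,I]$ are at distance $\gtrsim1$. In some column, their real or imaginary parts therefore differ by at least $\chi'$. By Lemma 3.3, every part with at least two elements is split in step 3. By Lemma 3.4, the resulting matrices are
$$A'^{-1}e_ke_k^TA'+O_\Lambda(\eta),\qquad k\in\beta.$$

A nonzero idempotent has norm at least 1. The column chosen in step 4 is thus $y=tA'^{-1}e_k+O_\Lambda(\eta)$ with $|t|\approx1$. By (6) and (1), the following hold up to errors $O_\Lambda(\eta)$:
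$$w=tA^{-1}e_k,\qquad v=tg_ku_k,\qquad w^Tv[J]=t^2g_k,\qquad c^Tv=tg_k^2.$$

The product under the cube root is $(tg_k)^3+O_\Lambda(\eta)$, and $|tg_k|\approx1$. Whichever cube root is taken, we obtain
$$u'=\zeta_ku_k+O_\Lambda(\eta),\qquad\zeta_k^3=1.$$
Since $\eta\ll\varepsilon$, this error is at most $\varepsilon/(2\Lambda)$. The outputs are then linearly independent, because $\sqrt r/(2\Lambda)<B^{-1/2}\le\sigma_r(U)$.

The argument used a constant number of thresholds, and every requirement on $\delta$ has the form $\delta\le\Lambda^{-O(1)}$ or $\delta\le\eta$. All of them hold for a sufficiently large absolute constant $C$.

**Complexity analysis.** The computation of $c$, $M$, $J$ and the groups is affordable by Theorems 4.1 and 5.1. For one part, step 1 costs $O(r^2q)$ and step 2 costs $O(rq^3)$. Step 3 makes at most $q^2$ calls to CUT, and costs $\tilde O(q^{2+\omega})$. Over the $O(r^{0.6})$ parts, these steps cost $O(r^3)+\tilde O(r^{2.36})$. Step 4 costs $O(nr)$ per component.

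The total is affordable, and is therefore $O(n^2r+(\log\log(4B/\varepsilon))^C)$ by Section 2.2. ∎

## A Appendix: Linear time is necessary at large rank

**Proposition A.1.** *Let $3\le r\le n$. Suppose that a randomized algorithm computes a $\frac13$-approximate decomposition, with probability at least $\frac23$, of every exactly given $r$-diagonalisable tensor with $\kappa(T)\le2r+1$. Then on some input it reads at least $\frac13\binom r3$ entries in expectation.*

*Proof.* We use a classical identity from the Hesse pencil of plane cubics. Let $T^0=\sum_{l\le r}e_l^{\otimes3}$, and let $\zeta$ be a primitive cube root of unity. For $i<j<k\le r$, replace the components $e_i,e_j,e_k$ by the orthogonal vectors
$$3^{-1/3}(e_i+\zeta^te_j+\zeta^{2t}e_k),\qquad t=0,1,2.$$
The new tensor has condition number $2(r-3)+3(3^{1/3}+3^{-1/3})\le2r+1$. It differs from $T^0$ only in the six entries indexed by permutations of $(i,j,k)$.

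Each new component is at distance more than $2/3$ from every coordinate axis, so no output is correct for both tensors. On input $T^0$, the algorithm must therefore read one of these six entries with probability at least $1/3$. Summing over all triples gives the result. ∎
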